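\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Q}{\mathcal{Q}}

\title{A Short Proof of the Degree Bound for\\ the Matrix Cube Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Chen and Lall showed that an affine symmetric matrix function is
  positive semidefinite on the cube $[-1,1]^m$ exactly when it has a
  sum-of-squares certificate of degree at most $2m$. We prove their
  theorem from a single identity: the quadratic Bernstein expansion of
  the function, with its terms sorted into $m+1$ groups, is already
  such a certificate.
\end{abstract}

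\section{Introduction}

The subject of this note is the \emph{matrix cube problem}.

\begin{problem}
  \label{prob:cube}
  Given real symmetric $n\times n$ matrices $H_0,\dots,H_m$, decide
  whether
  \[
    G(\delta)=H_0+\sum_{i=1}^m \delta_i H_i
  \]
  is positive semidefinite at every point of $\Delta=[-1,1]^m$.
\end{problem}

The question arises, for instance, when one quadratic Lyapunov
function must serve a family of linear systems whose parameters range
over intervals. It is NP-hard~\cite{Nem}, and Ben-Tal and
Nemirovski~\cite{BN} gave a tractable sufficient condition. Matrix
sum-of-squares relaxations are asymptotically exact~\cite{SH}. The main
theorem of Chen and Lall~\cite[Theorem~9]{CL} gives exactness at a
fixed degree: the answer to Problem~\ref{prob:cube} is yes if and only
if
\begin{equation}
  \label{eqn:cert}
  G(\delta)=S_0(\delta)+\sum_{i=1}^m (1-\delta_i^2)\,S_i(\delta),
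\end{equation}
where $S_0$ is a sum of squares and the multipliers $S_1,\dots,S_m$ are
symmetric matrix polynomials of degree at most two in each variable.

The proof in~\cite{CL} builds a Gram matrix of order $2^m n$ for $S_0$
and shows by induction that it is positive semidefinite. The
multipliers are then assembled from elementary symmetric polynomials,
with coefficients given by two bidiagonal linear systems,
and~\eqref{eqn:cert} has to be confirmed by expansion.

The shortest earlier route that we know is to adapt to matrices the
standard argument for polynomials nonnegative on a finite set, due to
Parrilo~\cite{Par}; see also~\cite[Proposition~2]{FSP},
and~\cite{Las,Lau} for degree bounds. It has three steps. First, squares
of Lagrange polynomials give an $S_0$ that agrees with $G$ at the
vertices. Second, $G-S_0$ is divided by $1-\delta_1^2,\dots,1-\delta_m^2$
in turn, with a check that division does not raise the degree in any
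variable. Third, the remainder is shown to be zero, by a lemma that a
multi-affine polynomial is determined by its values at the vertices.
The sharper bounds known for scalar polynomials~\cite{FSP,STKI} start
from the same sum of squares and add a chordal decomposition of its
Gram matrix.

Both proofs choose $S_0$ first and must then account for $G-S_0$. We
instead expand $G$ itself over the grid $\{-1,0,1\}^m$, in such a way
that every term is visibly a square or visibly a multiple of some
$1-\delta_i^2$. There is no remainder, so no division, uniqueness lemma
or induction is needed, and the degrees can be read from the formula.
The multipliers also turn out to be positive semidefinite on the cube.

The expansion is classical. It says that Bernstein's operator~\cite{Ber}
reproduces affine functions. De Klerk and Laurent~\cite{dKL} used
Bernstein approximation to construct positivity certificates on the
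cube, and theirs is the work closest to ours in method. The polynomial
$S_0$ that results is also not new, being the same as in the two proofs
above. Our contribution is the observation that the expansion of order
two contains the whole of~\eqref{eqn:cert}, multipliers and degree
bound included.

\section{Preliminaries}

We keep the notation of~\cite{CL}. Real symmetric $n\times n$ matrices
form the space $\Sym^n$, and we write $X\geq0$ when $X\in\Sym^n$ is
positive semidefinite.

\begin{defn}
  The set $\Sigma[\delta]^n$ of \emph{sums of squares} consists of the
  products $T(\delta)T(\delta)^T$, where $T$ is a real polynomial matrix
  with $n$ rows. The space $\Q_1$ consists of the polynomials in
  $\delta_1,\dots,\delta_m$ with coefficients in $\Sym^n$ and degree at
  most two in each variable.
\end{defn}

The quadratic Bernstein polynomials of the interval $[-1,1]$ are
\[
  b_{-1}(t)=\Bigl(\frac{1-t}{2}\Bigr)^2,\qquad
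  b_0(t)=\frac{1-t^2}{2},\qquad
  b_1(t)=\Bigl(\frac{1+t}{2}\Bigr)^2 .
\]
They are nonnegative on $[-1,1]$ and satisfy
\begin{equation}
  \label{eqn:one}
  b_{-1}(t)+b_0(t)+b_1(t)=1,\qquad b_1(t)-b_{-1}(t)=t .
\end{equation}
For a point $v$ of the grid $V=\{-1,0,1\}^m$ we put
$B_v(\delta)=\prod_{j=1}^m b_{v_j}(\delta_j)$.

\section{Positivstellensatz refutations}

The first assertion below is Theorem~9 of~\cite{CL}.

\begin{thm}
  \label{thm:main}
  We have $G(\delta)\geq0$ for all $\delta\in\Delta$ if and only
  if~\eqref{eqn:cert} holds for some $S_0\in\Sigma[\delta]^n$ and
  $S_1,\dots,S_m\in\Q_1$. In that case we may arrange that each of the
  $m+1$ terms on the right of~\eqref{eqn:cert} lies in $\Q_1$, and so
  has degree at most $2m$, and that every $S_i$ is positive
  semidefinite on $\Delta$.
\end{thm}

The proof rests on one identity.

\begin{lem}
  \label{lem:expansion}
  $G(\delta)=\sum_{v\in V}B_v(\delta)\,G(v)$.
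\end{lem}

\begin{proof}
  Multiplying the first identity of~\eqref{eqn:one} over
  $t=\delta_1,\dots,\delta_m$ gives $\sum_v B_v=1$. Using the second
  identity instead in the $i$th factor gives $\sum_v v_iB_v=\delta_i$.
  These two sums are the coefficients of $H_0$ and $H_i$ on the right.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  If~\eqref{eqn:cert} holds, then $G(v)=S_0(v)\geq0$ at every vertex $v$
  of $\Delta$. Since $G$ is affine, $G\geq0$ on $\Delta$ by convexity.

  Conversely, suppose $G\geq0$ on $\Delta$. Split $V$ into the set
  $V_0$ of points with no zero coordinate and, for $i=1,\dots,m$, the
  set $V_i$ of points whose first zero is in position $i$. For
  $v\in V_i$ with $i\geq1$, the $i$th factor of $B_v$ is
  $(1-\delta_i^2)/2$. Hence Lemma~\ref{lem:expansion} is
  exactly~\eqref{eqn:cert}, with
  \begin{equation}
    \label{eqn:S}
    S_0=\sum_{v\in V_0}B_v\,G(v),\qquad
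    S_i=\frac12\sum_{v\in V_i}G(v)\prod_{j\neq i}b_{v_j}(\delta_j).
  \end{equation}
  For $v\in V_0$ we have $B_v=\ell_v^2$, where
  $\ell_v=\prod_j\frac{1+v_j\delta_j}{2}$. So $S_0=TT^T$, where $T$
  consists of the blocks $\ell_v\,G(v)^{1/2}$ placed side by side. As
  the $b_k$ are quadratic, $S_0$, $S_i$ and $(1-\delta_i^2)S_i$ all lie
  in $\Q_1$. Finally, every summand in~\eqref{eqn:S} is positive
  semidefinite on $\Delta$.
\end{proof}

The first paragraph of the proof makes no use of the degrees. We have
therefore also proved the version with unrestricted
multipliers~\cite[Theorem~8]{CL}, without appeal to a general
Positivstellensatz.

\section{Tightness of the degree bound}

This section is not needed for Theorem~\ref{thm:main}. For affine $G$
we do not claim that $2m$ is optimal; when $m=2$, degree two is
enough~\cite[Theorem~14]{CL}. The proof, however, applies to every
\emph{multi-affine} $G$, that is, to degree at most one in each
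variable. For that class a standard example shows that the bound is
exact.

\begin{thm}
  Theorem~\ref{thm:main} holds for every multi-affine polynomial $G$
  with coefficients in $\Sym^n$. For $n=1$ and $G=\prod_j(1+\delta_j)$,
  every certificate~\eqref{eqn:cert} has $\deg S_0\geq 2m$.
\end{thm}

\begin{proof}
  Let $A\subseteq\{1,\dots,m\}$. Using the second identity
  of~\eqref{eqn:one} in the factors indexed by $A$, and the first in the
  others, gives
  $\sum_v B_v\prod_{i\in A}v_i=\prod_{i\in A}\delta_i$. Thus
  Lemma~\ref{lem:expansion} holds for multi-affine $G$. Moving one
  coordinate at a time to $\pm1$ shows that each value of $G$ on
  $\Delta$ is still a convex combination of its values at the vertices.
  The proof of Theorem~\ref{thm:main} used nothing else about $G$.

  Now let $G=\prod_j(1+\delta_j)$ and $S_0=\sum_k f_k^2$. Since $S_0=G$
  on $V_0$, some $f_k$ is nonzero at $(1,\dots,1)$ and zero at all other
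  vertices. For this $k$,
  \[
    \sum_{v\in V_0}v_1\cdots v_m\,f_k(v)\neq0 .
  \]
  The same sum vanishes for any monomial that omits a variable, so
  $\deg f_k\geq m$. Terms of top degree cannot cancel in a sum of real
  squares, and hence $\deg S_0\geq2m$.
\end{proof}

\section{Example}

Take $G$ affine and $m=2$, and write
$a_j=b_{-1}(\delta_j)+b_1(\delta_j)=(1+\delta_j^2)/2$. The nine grid
points split into the four corners, the three points with $v_1=0$, and
the two points $(\pm1,0)$. Summing over these groups
in~\eqref{eqn:S} gives
\begin{align*}
  S_0&=a_1a_2H_0+a_2\delta_1H_1+a_1\delta_2H_2,\\
  S_1&=\tfrac12\,(H_0+\delta_2H_2),\\
  S_2&=\tfrac12\,(a_1H_0+\delta_1H_1).
\end{align*}
Since $1-\delta_j^2=2(1-a_j)$, the coefficient of $H_0$ on the right
of~\eqref{eqn:cert} is $a_1a_2+(1-a_1)+a_1(1-a_2)=1$. The coefficients
of $\delta_1H_1$ and $\delta_2H_2$ are $a_2+(1-a_2)=1$ and
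$a_1+(1-a_1)=1$, as required.

\section{Conclusions}

The degree bound of Chen and Lall follows from the two scalar
identities~\eqref{eqn:one}. In the quadratic Bernstein expansion of
$G$, the vertices of the cube supply the sum of squares, and the centers
of the other faces supply the multipliers. The resulting certificate is
explicit and linear in $H_0,\dots,H_m$, and each of its terms is
positive semidefinite on the whole cube.

\begin{thebibliography}{99}

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski.
On tractable approximations of uncertain linear matrix inequalities
affected by interval uncertainty.
\emph{SIAM J. Optim.}, 12(3):811--833, 2002.

\bibitem{Ber} S.~Bernstein.
D\'emonstration du th\'eor\`eme de Weierstrass fond\'ee sur le calcul des
probabilit\'es.
\emph{Comm. Soc. Math. Kharkov}, 13:1--2, 1912.

\bibitem{CL} B.-D.~Chen and S.~Lall.
Degree bounds for polynomial verification of the matrix cube problem.
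arXiv:math/0604573, 2006.

\bibitem{dKL} E.~de~Klerk and M.~Laurent.
Error bounds for some semidefinite programming approaches to polynomial
minimization on the hypercube.
\emph{SIAM J. Optim.}, 20(6):3104--3120, 2010.

\bibitem{FSP} H.~Fawzi, J.~Saunderson, and P.~A.~Parrilo.
Sparse sum-of-squares certificates on finite abelian groups.
arXiv:1503.01207, 2015.

\bibitem{Las} J.~B.~Lasserre.
Polynomials nonnegative on a grid and discrete optimization.
\emph{Trans. Amer. Math. Soc.}, 354:631--649, 2002.

\bibitem{Lau} M.~Laurent.
Semidefinite representations for finite varieties.
\emph{Math. Program.}, 109:1--26, 2007.

\bibitem{Nem} A.~Nemirovski.
Several NP-hard problems arising in robust stability analysis.
\emph{Math. Control Signals Systems}, 6:99--105, 1993.

\bibitem{Par} P.~A.~Parrilo.
An explicit construction of distinguished representations of polynomials
nonnegative over finite sets.
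IfA Technical Report AUT02-02, ETH Z\"urich, 2002.

\bibitem{STKI} S.~Sakaue, A.~Takeda, S.~Kim, and N.~Ito.
Exact semidefinite programming relaxations with truncated moment matrix
for binary polynomial optimization problems.
\emph{SIAM J. Optim.}, 27(1):565--582, 2017.

\bibitem{SH} C.~W.~Scherer and C.~W.~J.~Hol.
Matrix sum-of-squares relaxations for robust semi-definite programs.
\emph{Math. Program.}, 107:189--211, 2006.

\end{thebibliography}

\end{document}
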